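# Reaching a Bequest Goal with Two Accounts: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Bayraktar and Young (2016) on maximizing the probability that wealth at death is at least $b>0$. The setting is theirs: a Black–Scholes market with $\mu>r>0$, a constant rate of consumption $c\ge 0$, an independent exponential lifetime, and ruin at zero wealth. The original argument has three cases, and for $c>0$ it passes through two free-boundary problems and their Legendre transforms.

We instead write wealth as $c/r+u-v$, where the accounts $u$ and $v$ are valued by power functions and have equal marginal values. A few lines of calculus then give the Hamilton–Jacobi–Bellman equation, and one formula covers all three cases. We also prove the verification lemma and the existence of the optimal strategy. The only results we quote are Itô's formula and standard existence theorems for stochastic differential equations.

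## 1. Introduction

We give a short proof of the main result of Bayraktar and Young (2016), which consists of their Theorems 3.1, 4.3, and 5.3. An individual with an independent exponential lifetime consumes at a constant rate $c\ge0$ and invests in a Black–Scholes market with $\mu>r>0$. She wants to die with wealth at least $b$, without first being ruined. Those theorems give her maximum probability of success and her optimal strategy when $c=0$, when $0<c\le rb$, and when $c>rb$, respectively.

The problem belongs to the goal-seeking literature that goes back to Dubins and Savage (1965) and, for diffusions, to Pestien and Sudderth (1985). Two of its relatives are solved by a single power function. Browne (1997, Section 4.2) maximizes the discounted reward of reaching a goal from wealth above $c/r$, and his value function is a power of the surplus $w-c/r$. Young (2004) minimizes the probability of lifetime ruin, and her value function is a power of the shortfall $c/r-w$.

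Our proof adds these two solutions. We let the individual hold a surplus $u$ and a shortfall $v$ at the same time, with $u-v=w-c/r$, and we make their marginal values equal. Then values add, and so do risk tolerances. After the common marginal value is factored out, the Hamilton–Jacobi–Bellman (HJB) equation is linear in value, wealth, and risk tolerance, so the sum solves it too. The boundary condition at $0$ determines the split, and the condition at $b$ determines a multiplicative constant.

Section 2 sets up the problem and proves a verification lemma. Section 3 solves the problem for all $c\ge0$ at once, which completes the proof. In Section 4, we rewrite the answer in the notation of the three original theorems and read off some properties of the strategy. Section 5 compares the proof with earlier work, and Section 6 summarizes.

## 2. The problem and a verification lemma

### 2.1. Financial market and bequest goal

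Let $B$ be a standard Brownian motion with respect to a filtration $\{\mathcal F_t\}$ that satisfies the usual conditions. Fix $\mu>r>0$, $\sigma>0$, $\lambda>0$, $b>0$, and $c\ge0$. A strategy $\{\pi_t\}$ gives the amount held in the risky asset. It is *admissible* if it is progressively measurable and $\int_0^t\pi_s^2\,ds<\infty$ almost surely for every $t$. The resulting wealth satisfies
$$
dW_t=\big(rW_t+(\mu-r)\pi_t-c\big)\,dt+\sigma\pi_t\,dB_t,\qquad W_0=w\ge0. \tag{2.1}
$$
The time of death $\tau_d$ is exponential with rate $\lambda$ and independent of $\mathcal F_\infty$. The time of ruin is $\tau_0=\inf\{t\ge0:W_t\le0\}$. We seek
$$
\phi(w)=\sup_{\{\pi_t\}}\ \mathbf P\big(W_{\tau_d\wedge\tau_0}\ge b\big),
$$
where the supremum is over admissible strategies.

**Remark 2.1.** Call $w_s=\max(b,c/r)$ the *safe level*. Wealth that starts at or above $w_s$ never decreases under $\pi\equiv0$, so $\phi=1$ on $[w_s,\infty)$. Also $\phi(0)=0$. From now on, $0<w<w_s$, and we write
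$$
\tau=\inf\{t\ge0:W_t\notin(0,w_s)\},\qquad m=\frac12\Big(\frac{\mu-r}{\sigma}\Big)^2 .
$$

### 2.2. Verification lemma

We use Itô's formula in the following form. It holds for a continuous semimartingale and a $C^1$ function whose derivative is locally absolutely continuous, with any Borel version of the second derivative (Revuz and Yor, 1999, Theorem VI.1.5 and Corollary VI.1.6; see also Ondreját and Seidler, 2025).

**Lemma 2.1.** *Let $\Phi$ be continuous on $[0,w_s]$, with $\Phi(0)=0$ and $\Phi(w_s)=1$. On $(0,w_s)$, let $\Phi$ be $C^1$, and $C^2$ except possibly at $b$, where $\Phi_{ww}$ has finite one-sided limits and is defined as its right limit. Suppose that $\Phi_{ww}<0$ and that the risk tolerance $R=-\Phi_w/\Phi_{ww}$ satisfies the HJB equation*
$$
\lambda\big(\Phi-\mathbf 1_{\{w\ge b\}}\big)=(rw-c+mR)\,\Phi_w,\qquad 0<w<w_s. \tag{2.2}
$$
*Set $\pi^*=\frac{\mu-r}{\sigma^2}R$. Then every admissible strategy succeeds with probability at most $\Phi(w)$. Equality holds if*
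$$
\pi_t=\pi^*(W_t)\ \text{ for } t<\tau,\qquad \pi_t=0\ \text{ for } t\ge\tau. \tag{2.3}
$$
*Conversely, equality implies that, almost surely, $\pi_t=\pi^*(W_t)$ for almost every $t<\tau$.*

*Proof.* By (2.2) and $\Phi_w=-R\,\Phi_{ww}$, for every real $\pi$,
$$
\big(rw+(\mu-r)\pi-c\big)\Phi_w+\tfrac12\sigma^2\pi^2\Phi_{ww}-\lambda\big(\Phi-\mathbf 1_{\{w\ge b\}}\big)=\tfrac12\sigma^2\,\Phi_{ww}\,(\pi-\pi^*)^2 .
$$
Let $\tau_n$ be the first time at which $t=n$, or $\int_0^t\pi_s^2\,ds=n$, or $W_t\notin(1/n,\,w_s-1/n)$. Then $\tau_n\uparrow\tau$. Apply Itô's formula to $e^{-\lambda t}\Phi(W_t)$ on $[0,\tau_n]$. The stochastic integral has mean zero, so
$$
\begin{aligned}
\Phi(w)={}&\mathbf E\Big[\int_0^{\tau_n}\lambda e^{-\lambda t}\,\mathbf 1_{\{W_t\ge b\}}\,dt+e^{-\lambda\tau_n}\Phi(W_{\tau_n})\Big]\\
&+\frac{\sigma^2}{2}\,\mathbf E\int_0^{\tau_n}e^{-\lambda t}\,|\Phi_{ww}(W_t)|\,\big(\pi_t-\pi^*(W_t)\big)^2dt .
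\end{aligned}
$$
As $n\to\infty$, the last expectation increases to the same expression with $\tau$ in place of $\tau_n$. By bounded convergence and the independence of $\tau_d$, the first expectation tends to
$$
\mathbf P\big(\tau_d<\tau,\ W_{\tau_d}\ge b\big)+\mathbf P\big(\tau\le\tau_d,\ W_\tau=w_s\big).
$$
Success requires one of these two disjoint events. If $\pi_t=0$ for $t\ge\tau$, then either event guarantees success. All three assertions follow. ∎

## 3. The solution for all $c\ge0$

In Section 3.1, we show how two accounts produce solutions of the HJB equation. In Section 3.2, we choose the accounts and prove the theorem.

### 3.1. Adding two power solutions

The quadratic $rx^2-(r+\lambda+m)x+\lambda$ is positive at $0$ and equals $-m$ at $1$. Thus its roots satisfy $0<q<1<p$. Dividing the quadratic by $x(1-x)$ gives
$$
\frac{\lambda}{q}=r+\frac{m}{1-q},\qquad \frac{\lambda}{p}=r-\frac{m}{p-1}. \tag{3.1}
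$$

**Lemma 3.1.** *Let $z>0$ be a smooth function of $w$ on an interval. Suppose that, for some constants $A_1,A_2\ge0$, the functions $u=A_1z^{-1/(1-q)}$ and $v=A_2z^{1/(p-1)}$ satisfy $u-v=w-c/r$. Define*
$$
f=z\Big(\frac uq-\frac vp\Big),\qquad R=\frac{u}{1-q}+\frac{v}{p-1}.
$$
*Then $R>0$, both $u$ and $v$ are $1$-Lipschitz, and*
$$
f_w=z,\qquad f_{ww}=-\frac zR,\qquad \lambda f=(rw-c+mR)\,f_w .
$$

*Proof.* We have
$$
z\,u_w=-\frac{u\,z_w}{1-q},\qquad z\,v_w=\frac{v\,z_w}{p-1},\qquad u_w-v_w=1 .
$$
Subtracting the second identity from the first gives $z=-R\,z_w$. Thus $R>0$ and $z_w=-z/R<0$. It follows that $u_w\ge0\ge v_w$, so $|u_w|+|v_w|=1$.

The first two identities also give $(zu)_w=q\,zu_w$ and $(zv)_w=p\,zv_w$. Hence $f_w=z(u_w-v_w)=z$. Finally, by (3.1),
$$
\lambda\Big(\frac uq-\frac vp\Big)=r(u-v)+mR=rw-c+mR. \qquad ∎
$$

**Remark 3.1.** When $A_1,A_2>0$, we can write $f=\kappa_1u^q/q-\kappa_2v^p/p$ for positive constants $\kappa_1$ and $\kappa_2$. Up to constants, the first term is Browne's value of a surplus $u$, and the second is Young's probability of ruin from a shortfall $v$. Because $\kappa_1u^{q-1}=z=\kappa_2v^{p-1}$, the pair $(u,v)$ maximizes this concave expression subject to $u-v=w-c/r$. This explains the construction, but the proof does not use it.

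### 3.2. Maximum probability of reaching the goal

*Below the goal.* Set $k=\dfrac{c}{r(p-q)}$. For $0<w<b$, define $u>0$ and $v\ge0$ by
$$
u-v=w-\frac cr,\qquad \Big(\frac uq\Big)^{1-q}\Big(\frac vp\Big)^{p-1}=k^{\,p-q}. \tag{3.2}
$$
The second equation says that $v=Ku^{-(1-q)/(p-1)}$ for a constant $K\ge0$. Thus $u-v$ is a smooth function of $u>0$ with derivative at least $1$, and it maps $(qk,\infty)$ onto $(-c/r,\infty)$. So (3.2) has a unique solution, which is smooth in $w$, and $(u,v)\to(qk,pk)$ as $w\downarrow0$.

Let $u_b=u(b-)$ and $v_b=v(b-)$, and define
$$
z=z_b\Big(\frac{u}{u_b}\Big)^{q-1},\qquad\text{where}\qquad \frac1{z_b}=\frac{u_b}{q}-\frac{\min(u_b,v_b)}{p}>0. \tag{3.3}
$$

*Above the goal.* For $b\le w<c/r$, a range that is empty unless $c>rb$, define
$$
u=0,\qquad v=\frac cr-w,\qquad z=z_b\Big(\frac{v}{c/r-b}\Big)^{p-1}. \tag{3.4}
$$

On all of $(0,w_s)$, now set
$$
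\Phi(w)=\mathbf 1_{\{w\ge b\}}+z\Big(\frac uq-\frac vp\Big),\qquad
\pi^*(w)=\frac{\mu-r}{\sigma^2}\Big(\frac{u}{1-q}+\frac{v}{p-1}\Big). \tag{3.5}
$$

**Proposition 3.2.** *The function $\Phi$ in (3.5), with $\Phi(0)=0$ and $\Phi(w_s)=1$, satisfies the hypotheses of Lemma 2.1. The function $\pi^*$ of that lemma is the one in (3.5).*

*Proof.* Lemma 3.1 applies on $(0,b)$ and on $[b,c/r)$, with $f=\Phi-\mathbf 1_{\{w\ge b\}}$. It gives $\Phi_w=z$, $\Phi_{ww}=-z/R<0$, equation (2.2), and the formula for $\pi^*$. Only the points $0$, $b$, and $w_s$ remain.

If $c>0$, then $u/q$ and $v/p$ both tend to $k>0$ as $w\downarrow0$, so $\Phi(0+)=0$. If $c=0$, then $u=w$, $v=0$, and $\Phi=(w/b)^q$, so again $\Phi(0+)=0$.

Because $v_b-u_b=c/r-b$, the definition of $z_b$ gives
$$
\Phi(b-)=z_b\Big(\frac{u_b}q-\frac{v_b}p\Big)=1-\frac{z_b}{p}\Big(\frac cr-b\Big)_+ .
$$
If $c\le rb$, this says that $\Phi(w_s-)=1$. If $c>rb$, it says that $\Phi$ is continuous at $b$. In that case $\Phi_w=z$ is also continuous at $b$, the function $-z/R$ has finite one-sided limits there, and $\Phi(w_s-)=1$ by (3.4). ∎

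Next, we check that the feedback rule (2.3) defines a strategy. When $c>rb$, the function $\pi^*$ jumps at $b$, so we use the following theorem. *If $g$ and $h$ are bounded Borel functions on $\mathbb R$, with $\inf h>0$ and $h$ of bounded variation on compact intervals, then $dX_t=g(X_t)\,dt+h(X_t)\,dB_t$ has a unique strong solution from every starting point.* Pathwise uniqueness is due to Nakao (1972). Weak existence and the passage to a strong solution are in Karatzas and Shreve (1991, Theorem 5.5.15 and Corollary 5.3.23).

**Proposition 3.3.** *For every $w\in(0,w_s)$, some admissible strategy satisfies (2.3).*

*Proof.* By Lemma 3.1, $\pi^*$ is Lipschitz on $(0,b)$, and it is bounded on $(0,w_s)$. It therefore suffices to solve (2.1) with $\pi_t=\pi^*(W_t)$ up to time $\tau$, and to hold no risky asset afterward.

If $c\le rb$, extend $\pi^*$ to a Lipschitz function on $\mathbb R$ and use Itô's existence theorem.

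If $c>rb$, let $\rho(w)=\pi^*(w)/(c/r-w)$, and extend $\rho$ by the constant $\rho(0+)$ to $w\le0$. This function is Lipschitz on $(0,b)$ and constant on $[b,c/r)$. It is bounded away from $0$ because $v\ge c/r-w$. By the theorem just quoted,
$$
dX_t=\Big((\mu-r)\rho_t+\tfrac12\sigma^2\rho_t^2-r\Big)dt+\sigma\rho_t\,dB_t,\qquad \rho_t=\rho\big(c/r-e^{-X_t}\big),
$$
has a strong solution with $X_0=-\ln(c/r-w)$. By Itô's formula, $W=c/r-e^{-X}$ is the required process. ∎

Lemma 2.1 and Propositions 3.2 and 3.3 together prove the main theorem.

**Theorem 3.4.** *In the model of Section 2.1, for every $c\ge0$, $b>0$, and $0<w<w_s$,*
$$
\phi(w)=\mathbf 1_{\{w\ge b\}}+z\Big(\frac uq-\frac vp\Big),
$$
*with $u$, $v$, and $z$ given by (3.2)–(3.4). The supremum is attained by holding*
$$
\pi^*(w)=\frac{\mu-r}{\sigma^2}\Big(\frac{u}{1-q}+\frac{v}{p-1}\Big)
$$
*in the risky asset until wealth reaches $0$ or $w_s$, and none of it afterward. Almost surely, every optimal strategy satisfies $\pi_t=\pi^*(W_t)$ for almost every $t<\tau$.*

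## 4. The cases $c=0$, $0<c\le rb$, and $c>rb$

### 4.1. The original formulas

A change of notation turns Theorem 3.4 into the three theorems of Bayraktar and Young (2016). We mark their equation numbers with "BY".

If $c=0$, then $u=w$, $v=0$, and $z_b=q/b$. Thus
$$
\phi(w)=\Big(\frac wb\Big)^q,\qquad \pi^*(w)=\frac{\mu-r}{\sigma^2}\,\frac{w}{1-q},
$$
which is their Theorem 3.1.

If $c>0$, let $\alpha_1=p/(p-1)$ and $\alpha_2=q/(q-1)$. By (3.1), these are the roots of $m\alpha^2-(r-\lambda+m)\alpha-\lambda$, as in (BY 4.6). In terms of them,
$$
k=\frac cr\,\frac{(\alpha_1-1)(1-\alpha_2)}{\alpha_1-\alpha_2}.
$$
Let $z_0=z(0+)$ and $y=z/z_0$. For $0<w<b$, we have $u=qk\,y^{\alpha_2-1}$ and $v=pk\,y^{\alpha_1-1}$. Therefore
$$
\begin{aligned}
\frac cr-w&=k\Big(\frac{\alpha_1}{\alpha_1-1}\,y^{\alpha_1-1}+\frac{\alpha_2}{1-\alpha_2}\,y^{\alpha_2-1}\Big),\\
\phi(w)&=k\,z\,\big(y^{\alpha_2-1}-y^{\alpha_1-1}\big),\\
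\pi^*(w)&=\frac{\mu-r}{\sigma^2}\,k\,\big(\alpha_1y^{\alpha_1-1}-\alpha_2y^{\alpha_2-1}\big).
\end{aligned}
$$
These are (BY 4.14), (BY 4.13), and (BY 4.15). The right side of the first equation is strictly increasing in $y$, so that equation determines $y$. Letting $w\uparrow b$ in it gives (BY 4.7) for $z_{b0}=z_b/z_0$.

If $0<c\le rb$, then $v_b\le u_b$, and (3.3) reads $1/z_b=k\big(z_{b0}^{\alpha_2-1}-z_{b0}^{\alpha_1-1}\big)$. This is (BY 4.8), and we have their Theorem 4.3.

If $c>rb$, then $u_b<v_b$, and (3.3) is equivalent to $1/z_0=\frac{c}{rp}\,z_{b0}^{\alpha_2}$, which is (BY 5.3). For $b\le w<c/r$, (3.4) gives
$$
\phi(w)=1-\Big(\frac cr-b\Big)\frac{z_b}{p}\Big(\frac{c/r-w}{c/r-b}\Big)^p,\qquad
\pi^*(w)=\frac{\mu-r}{\sigma^2}\,\frac{c/r-w}{p-1}.
$$
Together with the formulas for $w<b$, this is their Theorem 5.3.

### 4.2. Properties of the optimal strategy

The two-account form also gives several of their comparisons (their Propositions 4.4, 4.6, 4.9, and 5.5) almost without computation.

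**Corollary 4.1.** *(i) For $0<w<b$, the amount $\pi^*(w)$ does not depend on $b$.*

*(ii) If $c>0$ and $0<w<b$, then*
$$
\pi^*(w)>\frac{\mu-r}{\sigma^2}\max\Big(\frac{w-c/r}{1-q},\ \frac{c/r-w}{p-1}\Big).
$$

*(iii) If $c>rb$, then*
$$
\pi^*(b-)-\pi^*(b+)=\frac{\mu-r}{\sigma^2}\Big(\frac1{1-q}+\frac1{p-1}\Big)u_b>0 .
$$

*Proof.* For (i), note that $b$ does not appear in (3.2). For (ii), both $u$ and $v$ are positive, so $u>w-c/r$ and $v>c/r-w$. For (iii), both $u$ and $v$ drop by $u_b$ at $b$. ∎

**Remark 4.1.** Part (iii) has a simple reading. Below the goal, the individual keeps both accounts open. On reaching it, she uses the whole surplus to pay down the shortfall, and then she invests as one who only wants to avoid ruin.

## 5. Relationship with earlier work

The result in Theorem 3.4 is due to Bayraktar and Young (2016); our contribution is the proof and the unified formula. They treat $c=0$ directly. For $0<c\le rb$, they introduce an optimal stopping problem, solve its free-boundary problem, and take a Legendre transform. For $c>rb$, they solve a second, two-phase, free-boundary problem and transform again. Here, Lemma 3.1 and Proposition 3.2 replace all of these steps. We do not reprove the optimal stopping interpretation, which is of independent interest.

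The closest related proofs that we know also rest on duality. Cohen and Young (2015) use a free-boundary problem and a Legendre transform for a step penalty on wealth. Bayraktar, Promislow, and Young (2014) add life insurance; they obtain candidates from the dual problem and check them case by case. All three papers state their verification lemmas without proof. Our Lemma 2.1 is the standard verification argument, and we include it and Proposition 3.3 to make the proof complete.

The ingredients of Lemma 3.1 are known. The two power solutions are those of Browne (1997) and Young (2004). The fact that risk tolerances add under an optimal split comes from the theory of risk sharing (Wilson, 1968). Bayraktar and Young (2016, Remark 4.3) describe their strategy informally as a blend of a goal-seeking strategy and a ruin-avoiding one, and (3.5) is an exact form of that description.

An optimal split corresponds to a sum of Legendre transforms, so the linearity that we use is the same one that underlies the dual method. The two powers of $z$ in Lemma 3.1 are the ones in the derivative of the dual solution. Musiela and Zariphopoulou (2010) superpose power solutions in a related way, and Liang, Strub, Wang, and Yang (2026) apply their results to goal reaching without consumption. The gain from working with the accounts is that there is no dual problem to pose, solve, and invert, and that concavity and all three cases follow from one calculation.

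## 6. Summary

For the model of Section 2.1, with any $c\ge0$ and $b>0$, we have shown the following.

- The maximum probability of reaching the bequest goal and the optimal investment are given by the single formula (3.5).
- Below the goal, the optimal investment is the sum of Browne's investment for a surplus $u$ and Young's investment for a shortfall $v$. The split (3.2) does not involve $b$.
- An optimal strategy exists, and it is almost everywhere unique until wealth reaches $0$ or the safe level.
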